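\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gm}{gm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bK}{\mathbf K}
\newcommand{\bU}{\mathbf U}
\newcommand{\hD}{\hat\Delta}
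\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Exact Risk in LDS Identification]{The Exact Bias and Variance of Least Squares in Linear System Identification from Few Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sharpest guarantees for identifying a linear dynamical system by ordinary least squares (OLS) match the risk predicted by the central limit theorem (CLT). They require a long record of a stable system, or more trajectories than states. With less data the CLT prediction fails, and we determine what replaces it under Gaussian noise. OLS behaves like a population regression on trajectories that have passed through a non-causal filter. The filter correlates the noise with the states, and produces a bias matrix $B$ and a variance matrix $V$. We prove that the second moment of the error is $B^\T B+V$ in every direction, up to an explicit non-asymptotic remainder, with no assumption on the spectrum of the system. The burn-in is governed by the sensitivity of the filter equations to the number of trajectories. We obtain the risk to within a factor $1+o(1)$ for stable systems down to the interpolation threshold, for cointegrated systems from one trajectory, and for marginally stable and some explosive systems from $m=o(d)$ trajectories in dimension $d$. For $m=o(d)$ random walks of length $T\gg d/m$, the risk is $(12+o(1))d^3/(mT)^2$, whereas the CLT predicts $2d^2/(mT^2)$.
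\end{abstract}
\maketitle

\section{Introduction}

A basic question in system identification is how accurately OLS recovers the dynamics matrix $A\in\R^{d\times d}$ of a given linear dynamical system (LDS) from $m$ trajectories of length $T$. Zhou and Tu \cite{ZT} showed that minimax bounds can miss the answer by a factor of $d$. They proposed the CLT variance as the instance-specific target, and reached it after a burn-in, for stable systems and for $m\gtrsim d$. They left open the regime $m=o(d)$ with spectral radius $\rho(A)\ge1$.

In that regime the target itself has to change. The empirical covariance no longer concentrates, and it is built from the same noise that appears in the regression errors. For the random walk $A=I$, we show that the risk exceeds the CLT value by a factor of about $6d/m$, and that one third of it is squared bias. For $A=2I$ the CLT value is exponentially small in $T$, while the risk from one trajectory with $T\asymp d$ is of order $d$. A description of these cases must account for the feedback from the noise to later states.

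We give one formula that covers all of them. A fixed-point equation determines a $T\times T$ matrix $K$, which acts as a filter in time. The mean of the OLS estimator is the population regression coefficient of the filtered trajectories, and its variance solves a linear equation driven by the filtered residuals. Theorem~\ref{thm:main} proves this for arbitrary $A$, with an explicit remainder. For well-conditioned noise and polynomially growing states, its hypothesis holds once $mT\ge2d$ and $m\gtrsim\chi^{10}\log^4(mT)$. Here $\chi$ is the logarithmic derivative of the fixed point with respect to $m$, and no separate power of $d$ appears. We bound $\chi$ for three broad classes of systems in Theorem~\ref{thm:regimes}, and in one of them a single trajectory suffices. For explosive systems with $m=o(d)$ we bound $\chi$ only for two families, so that part of the open problem is reduced to a deterministic estimate and is not settled for every $A$.

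The proof writes the normal equations as a linear system with Gaussian coefficients, and rescales this system by the fixed point. The error is then a Gaussian divergence plus a small remainder. The divergence plays the role that a martingale plays in \cite{ZT}.

Section~\ref{sec:setup} defines the formula, and Section~\ref{sec:results} states the results. Section~\ref{sec:ideas} outlines the proof, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in Appendices~\ref{app:det}--\ref{app:regimes}, and the results that we quote are in Appendix~\ref{app:facts}.

\subsection{Related Work}

Finite-sample bounds for OLS from one trajectory appear in \cite{SMTJR,FTM,SR,JP}. Tu, Frostig and Soltanolkotabi \cite{TFS} study many trajectories, and show that worst-case rates deteriorate when $m\lesssim d$. These results determine rates up to constants or logarithms. The closest work is \cite{ZT}, which obtains the leading constant for a class of sub-Gaussian noise laws. In the many trajectories setting its burn-in lies between $d$ and $d^3$, depending on the instance. Our formula reduces to theirs as $m\to\infty$.

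The bias of autoregression is classical in fixed dimension \cite{NP}. Abadir, Hadri and Tzavalis \cite{AHT} found that under unit roots it grows in proportion to the dimension, and OLS is inconsistent under repeated explosive roots \cite{PM}. Mikusheva and S{\o}lvsten \cite{MS} show that feedback creates a first-order bias when the number of regressors is proportional to the sample size. They explain it by the way that partialling out mixes time indices, which is also the mechanism here. Their design is a finite-rank perturbation of an exogenous one, whereas ours consists entirely of feedback. Canonical correlations of large autoregressions with unit roots are studied in \cite{OW,BG}.

Exact risk formulas based on fixed points are well developed for regression with noise independent of the covariates \cite{HMRT}, including temporally dependent covariates \cite{AZP,LT}. There, OLS is unbiased and its risk depends only on the inverse Gram matrix. Equation \eqref{eq:dyson} below is a matrix Dyson equation of the standard kind \cite{HT,HRS}. Our contribution is the bias and variance under feedback, and their validity without stationarity or many trajectories. The main tools that we import are the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH} and the reproducing kernel thesis for Hankel operators \cite{Bon,Tre}.

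\section{Background and Problem Statement}\label{sec:setup}

We observe $m$ independent trajectories $x_1,\dots,x_{T+1}$ of
\begin{equation}
x_{t+1}=Ax_t+w_t,\qquad x_0=0,\qquad w_t\overset{\mathrm{i.i.d.}}{\sim}\mathsf N(0,\Sigma),\quad\Sigma\succ0 .
\end{equation}
Throughout, $n:=mT>d$. For one trajectory, let $X,W\in\R^{T\times d}$ have rows $x_t^\T,w_t^\T$, $1\le t\le T$. Stacking the $m$ copies gives $\bX,\bW\in\R^{n\times d}$, and the OLS error is
\[
\hD:=\hat A-A=\bW^\T\bX(\bX^\T\bX)^{-1}.
\]
Put $\Sigma_t:=\E x_tx_t^\T$ and $\Gamma_k:=k^{-1}\sum_{t\le k}\Sigma_t$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\E[\,\cdot\,;\cE]$ for the expectation restricted to an event $\cE$. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise. Between matrices, these symbols refer to the Loewner order.

The CLT predicts $\E\hD^\T\hD\approx\tr(\Sigma)(n\Gamma_T)^{-1}$, and the trace of this matrix is the target in \cite{ZT}. We aim at the following.
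\begin{center}
\fbox{\parbox{0.93\textwidth}{\textbf{Goal:} Compute $\E\hD^\T\hD$ from $(A,\Sigma,m,T)$ to within a factor $1+o(1)$, in regimes where $\bX^\T\bX$ is far from its mean.}}
\end{center}

\subsection{The Filtered Regression}

Define the mutually adjoint, order-preserving linear maps
\[
\Phi(M):=\E[X^\T MX]\quad(M\in\R^{T\times T}),\qquad\Psi(Q):=\E[XQX^\T]\quad(Q\in\R^{d\times d}).
\]
The \emph{filter} $K$ and the matrix $R$ are the positive definite solutions of
\begin{equation}\label{eq:dyson}
K^{-1}=I_T+\Psi(R),\qquad R^{-1}=m\Phi(K).
\end{equation}
Thus $K$ suppresses the temporal patterns that many directions of the state share, and $R^{-1}$ is the Gram matrix that remains after filtering. Let
\[
\cT(Q):=mR\,\Phi(K\Psi(Q)K)\,R,\qquad\kappa:=\|K^{-1}\|.
\]

\begin{proposition}\label{prop:exist}
Equation \eqref{eq:dyson} has a unique positive definite solution, and iterating it from $R=0$ converges to this solution. Moreover $\tr(I-K)=d/m$, and
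\begin{equation}\label{eq:TR}
\cT(R)=R-mR\,\Phi(K^2)R\preceq(1-\kappa^{-1})R .
\end{equation}
\end{proposition}

The \emph{bias} $B$, the residual $U$ and the \emph{variance} $V$ are
\begin{equation}\label{eq:BV}
\begin{gathered}
B:=m\,\E[W^\T KX]\,R,\qquad U:=W-XB^\T,\qquad C_U:=\E UU^\T,\\
V:=\sum_{j\ge0}\cT^j\big(mR\,\Phi(KC_UK)R\big).
\end{gathered}
\end{equation}
The series converges by \eqref{eq:TR}. The matrix $A+B$ is the population regression coefficient when states and responses are both multiplied by $K^{1/2}$. It differs from $A$ because the off-diagonal entries of $K$ pair $w_s$ with later states $x_t$. As $m\to\infty$ we have $K\to I$, $B=O(1/m)$ and $nV\to\tr(\Sigma)\Gamma_T^{-1}$, which recovers the CLT.

\subsection{Parameters for Non-Asymptotic Analysis}

Let $r:=\tr\Sigma/\|\Sigma\|\in[1,d]$ be the effective rank of the noise. Define
\begin{equation}\label{eq:params}
\begin{gathered}
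\chi:=\Big\|R^{-1/2}\sum_{j\ge0}\cT^j(R)\,R^{-1/2}\Big\|,\qquad
v^2:=\big\|\Cov\vc(K^{1/2}XR^{1/2})\big\|,\\
\omega:=\max\big\{1,\ \|\Cov\vc(K^{1/2}U\Sigma^{-1/2})\|\big\},\qquad
\e:=\chi^5v\sqrt{d/r}.
\end{gathered}
\end{equation}
The matrix $K$ and the numbers $\chi,v,\omega$ do not depend on the basis of the state space.

The number $\omega$ is the noise level of the filtered residual. To interpret $\chi$, treat $m$ as a real variable. Differentiating \eqref{eq:dyson} gives $-m\,\mathrm dR/\mathrm dm=\sum_j\cT^j(R)$, so $\chi\ge1$ is the largest relative change of $R$ per relative change of $m$. Some restriction on $\chi$ is unavoidable: for $T=1$ we have $\chi=m/(m-d)$, and at $m=d+1$ the risk is infinite.

The number $v^2$ is the largest energy that a unit noise sequence can put into the rescaled trajectory. Time invariance of the dynamics controls it for every system.

\begin{proposition}\label{prop:v}
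For every $A$ and $\Sigma$,
\[
v^2\lesssim\frac{\log(2T)+\min\{d/m,\ \log\kappa\}}{m}.
\]
If $n\ge2d$, then $\log\kappa\lesssim\log\big(2d\,\lambda_{\max}(\Sigma^{-1}\Gamma_T)\big)$.
\end{proposition}

\section{Main Results}\label{sec:results}

\begin{theorem}[Frobenius norm case]\label{thm:main}
There are universal constants $c,c_0>0$ with the following property. Let $A$ be arbitrary, and suppose that $\e\log^{3/2}n\le c_0$. Then there is an event $\cE$ with $\PP(\cE^c)\le\exp(-c/(\chi v)^2)$ such that, for every $u\in\R^d$,
\begin{align}
\big\|\E[(\hD-B)u;\cE]\big\|&\lesssim\e\big(\omega\tr(\Sigma)\,u^\T Ru\big)^{1/2},\label{eq:bias}\\
\big|\E[\|(\hD-B)u\|^2;\cE]-u^\T Vu\big|&\lesssim\e\,\omega\tr(\Sigma)\,u^\T Ru,\label{eq:var}\\
\big|\E[\|\hD u\|^2;\cE]-u^\T(B^\T B+V)u\big|&\lesssim\e\big(\|Bu\|^2+\omega\tr(\Sigma)\,u^\T Ru\big).\label{eq:risk}
\end{align}
In particular,
\[
\E[\|\hD\|_F^2;\cE]=\|B\|_F^2+\tr V+O\big(\e(\|B\|_F^2+\omega\tr\Sigma\,\tr R)\big).
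\]
\end{theorem}

The remainder is a product of traces, like the target in \cite{ZT}, so nothing is lost when $R$ is ill-conditioned. By Proposition~\ref{prop:v}, the hypothesis holds for any $A$ once
\[
m\gtrsim\chi^{10}\,\frac dr\,\log^3(n)\,\big(\log(2T)+\min\{d/m,\log\kappa\}\big).
\]
In structured cases $v$ is far smaller than this general bound, and $m=1$ is allowed.

\begin{theorem}[Operator norm case]\label{thm:op}
Under the hypothesis of Theorem~\ref{thm:main},
\[
\E[\|\hD-B\|^2;\cE]\lesssim\chi^2\omega\,d\,\|\Sigma\|\,\|R\| .
\]
\end{theorem}

For three classes of systems we can eliminate $\chi$, $v$, $\omega$ and the event $\cE$.

\begin{theorem}[Exact risk]\label{thm:regimes}
Fix $\theta\in(0,1]$ and $\beta,p\ge1$. There are constants $c_1,C_0,C_1>0$ depending only on these, and $C_p$ depending only on $p$, with the following property. Suppose that one of the following holds.
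\begin{enumerate}[label=(\roman*),leftmargin=28pt]
\item \underline{Many trajectories:} $A$ is arbitrary and $m\ge(1+\theta)d$. Put $\delta:=\log^2(n)\sqrt{d/(mr)}$.
\item \underline{Polynomial growth:} $\Gamma_T\preceq\beta(T/k)^p\Gamma_k$ for $1\le k\le T$, and $m\le2d\le n$. Put
\[\delta:=(2d/m)^{C_p}\log^2(n)\sqrt{d/(mr)}.\]
\item \underline{Stable or cointegrated dynamics:} $m\ge1$ is arbitrary, and in some basis
\[
A=\diag(I_{d_1},A_0),\qquad\textstyle\sum_{k\ge0}\|A_0^k\|\le\beta,\qquad\beta^{-1}I\preceq\Sigma\preceq\beta I .
\]
If $d_1=0$, assume $n\ge(1+\theta)d$ and put $\delta:=\log^2(n)\sqrt{d/(nr)}$. If $d_1\ge1$, assume $n\ge C_0d$ and put $\delta:=\log^2(n)\sqrt{d/(r\max\{m,d_1\})}$. Here $r$ is computed in the original basis.
\end{enumerate}
If $\delta\le c_1$, then
\[
(1-C_1\delta)(B^\T B+V)\preceq\E\hD^\T\hD\preceq(1+C_1\delta)(B^\T B+V).
\]
In case (iii), also $C_1^{-1}\|B^\T B+V\|\le\E\|\hD\|^2\le C_1(d/r)\|B^\T B+V\|$.
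\end{theorem}

Case (ii) with $p=1$ contains every diagonalizable $A$ with $\rho(A)\le1$, provided that $\Sigma$ and the eigenvector matrix have bounded condition numbers. Indeed, in the eigenbasis $\Sigma_t$ is then comparable to a diagonal matrix whose entries are concave in $t$. For these systems and polynomial $T$, the formula is asymptotically exact for $m\ge d^{1-c}$, with a universal $c>0$. Case (iii) with well-conditioned noise gives the exact risk from one trajectory whenever the number of unit roots is zero or much larger than $\log^4n$.

The formula can be solved explicitly for the following systems. Limits are as $d\to\infty$, and $\PP(\cE)\to1$ in each case.

\begin{corollary}\label{cor:examples}
Let $\Sigma=I$.
\begin{enumerate}[label=(\alph*),leftmargin=28pt]
\item \underline{Scalar dynamics:} Let $A=aI$ for any fixed $a\in\R$. Suppose that $T\to\infty$ and $d/n\to y\in(0,1)$. Let $\bar a$ be the root in $(-1,1)$ of $a(1+y)\bar a^2-(1+a^2)\bar a+a(1-y)=0$. Then $A+B=(\bar a+o(1))I$, and
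\[
\frac1d\,\E[\|\hD\|_F^2;\cE]\to(a-\bar a)^2+\frac{y(1-\bar a^2)^2}{1-\bar a^2-y(1+\bar a^2)} .
\]
\item \underline{Random walk:} Let $A=I$, $m=o(d)$, $d=o(n)$ and $\log n=o(d^{1/4})$. Then
\[
B=-(2+o(1))\frac dn\,I,\qquad\E\|\hD\|_F^2=(12+o(1))\frac{d^3}{n^2}.
\]
\item \underline{Regular explosive dynamics:} Let $A=a\Pi$, where $a>1$ is fixed and $\Pi$ is the cyclic permutation matrix. Suppose that $d^{10/11}\log d\le m\le d$ and $2d/m\le T\le d$. Put $\sigma_t:=\sum_{j<t}a^{2j}$, and let $\alpha>0$ solve $\sum_{t\le T}\alpha\sigma_t/(1+\alpha\sigma_t)=d/m$. Then, with constants depending on $a$,
\[
\E[\|\hD\|_F^2;\cE]=(1+o(1))\,d\alpha\asymp d\,a^{-2(T-d/m)} .
\]
\end{enumerate}
\end{corollary}

In (a), the values $a$ and $1/a$ give the same $\bar a$, so OLS is centered at a stable matrix even when the system is explosive. In (c), the CLT predicts a risk of order $(d^2/m)a^{-2T}$. Having few trajectories therefore costs the last $d/m$ time steps.

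\section{Proof Ideas: Key Decomposition and Technical Tools}\label{sec:ideas}

We cannot expand $(\bX^\T\bX)^{-1}$ around $(n\Gamma_T)^{-1}$, so we work with the normal equations directly. Put $\bK:=I_m\otimes K$, $\bU:=\bW-\bX B^\T$ and $\tau:=\omega\tr\Sigma$. Define
\[
Z:=\bK^{1/2}\bX R^{1/2},\quad
H:=\begin{bmatrix}\bK&Z\\Z^\T&0\end{bmatrix},\quad
Y:=\frac1{\sqrt\tau}\begin{bmatrix}\bK^{1/2}\bU\\0\end{bmatrix},\quad
J:=\begin{bmatrix}I_n&0\\0&-I_d\end{bmatrix}.
\]
When $H$ is invertible, so is $\bX^\T\bX$, and the normal equations read
\begin{equation}\label{eq:normal}
\sqrt\tau\,H^{-1}Y=\begin{bmatrix}\bK^{-1/2}(\bW-\bX\hD^\T)\\R^{-1/2}(\hD-B)^\T\end{bmatrix}.
\end{equation}
Let $(g_i)$ be the independent standard Gaussian coordinates of the noise, and let $\partial_i:=\partial/\partial g_i$. Write
\[
H=\E H+\sum_ig_iH_i,\qquad Y=\sum_ig_iY_i,\qquad\cS(M):=\sum_iH_iMH_i .
\]
The definitions of $R$, $K$ and $B$ say that $\E Z^\T Z=I$, $\E ZZ^\T=I-\bK$ and $\E Z^\T\bK^{1/2}\bU=0$. Hence
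\begin{equation}\label{eq:ident}
\E H=J+\cS(J),\qquad JY_i=Y_i,\qquad\sum_iH_iY_i=0 .
\end{equation}

To work with smooth functions, set $\lambda:=n^{-2}$ and
\[
G:=(H+\lambda J)^{-1},\qquad D:=G-J,\qquad\Xi:=GY,\qquad\eta_i:=Y_i-H_i\Xi .
\]
Then $\partial_i\Xi=G\eta_i$ and $\sum_ig_i\eta_i=(\E H+\lambda J)\Xi$. By \eqref{eq:ident}, $\sum_iH_iJ\eta_i=-\cS(J)\Xi$. These three relations give the \emph{basic error identity}
\begin{equation}\label{eq:basic}
(1+\lambda)J\Xi=\underbrace{\sum_i(g_i\eta_i-\partial_i\eta_i)}_{=:\partial^*\eta}\ -\ \underbrace{\sum_iH_iD\eta_i}_{=:\cR}.
\end{equation}

\textbf{Outline:} The divergence $\partial^*\eta$ has mean zero, and its second moment yields the equation for $V$. The remainder $\cR$ is small because $G$ is close to $J$ on average. In the lemmas below, the hypothesis of Theorem~\ref{thm:main} is in force, $u\in\R^{n+d}$ is a unit vector, and $\e_0:=\chi^3v\sqrt{d/r}$.

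\subsection{Analysis of the Resolvent}

The free model of $H$ factors explicitly, which shows that its spectrum avoids a neighborhood of zero of size about $1/\chi$. Intrinsic freeness transfers this gap to $H$. We need the gap along a path from $J$ to $H=H(1)$.

\begin{lemma}\label{lem:gap}
For $s\in[0,1]$, let $H(s):=J+s\cS(J)+\sqrt s\sum_ig_iH_i$. Then $\|H(s)^{-1}\|\le26\chi$ with probability at least $1-\exp(-c/(\chi v)^2)$.
\end{lemma}

The event in Theorem~\ref{thm:main} is $\cE:=\{\|H^{-1}\|\le26\chi\}$. Integration by parts along the path gives the next estimate.

\begin{lemma}\label{lem:mean}
$\|\cS(D)u\|_{L^4}\lesssim\chi^4v^2$ and $\|\E D\|_F\lesssim\chi^3v\sqrt d$.
\end{lemma}

\subsection{Analysis of the Remainder}

The matrix $Y$ has $n$ nonzero rows, and $n$ may be far larger than $d$. A second integration by parts, together with the last identity in \eqref{eq:ident}, gives a bound in which $n$ does not appear.

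\begin{lemma}\label{lem:rem}
$\|\cR^\T u\|_{L^2}\lesssim\e_0$. Consequently $\|\E\Xi\|\lesssim\e_0$.
\end{lemma}

\subsection{Analysis of the Divergence}

The second moment of a divergence has two terms. The first is the analogue of a quadratic variation. The second would vanish for a martingale, and we show that it is small here.

\begin{lemma}\label{lem:div}
Let $P:=\E\Xi\Xi^\T$ and $\varrho:=1+\|P\|$. Then
\[
\big|\E\|(\partial^*\eta)^\T u\|^2-u^\T\big(\E YY^\T+\cS(P)\big)u\big|\lesssim\e_0\sqrt\varrho+\chi^2v^2\varrho .
\]
\end{lemma}

So $P$ nearly solves $P=\E YY^\T+\cS(P)$. The lower right block of the exact solution is $\tau^{-1}R^{-1/2}VR^{-1/2}$, and Theorem~\ref{thm:main} follows from \eqref{eq:normal}.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have computed the bias and variance of OLS for Gaussian linear systems in regimes where the CLT does not describe them. Several questions remain.

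The first is to bound $\chi$ for all regular explosive systems in terms of the spacing of their eigenvalues, and to remove the event $\cE$ for explosive systems with $m<d$. We have not optimized the powers of $\chi$. Our proof also uses Gaussian noise throughout, whereas \cite{ZT} allows more general laws. Finally, our results describe OLS and give no lower bound for other estimators. Since $B$ can account for a constant fraction of the risk, it is natural to ask how much of it a data-driven correction can remove.

\appendix

\section{Supporting Proofs for the Fixed Point}\label{app:det}

For $h\in\R^{T\times d}$ with rows $h_0^\T,\dots,h_{T-1}^\T$, let $X(h)$ be the state matrix generated by the noise $w_t=\Sigma^{1/2}h_t$. Let $S$ be the $T\times T$ lower shift matrix. Then $X(h)$ is linear in $h$, and $X(Sh)=SX(h)$.

For $M\succeq0$, the number $u^\T\Phi(M)u$ is the trace of the quadratic form $h\mapsto\|M^{1/2}X(h)u\|^2$. Therefore
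\begin{equation}\label{eq:bessel}
\sum_l\vc(h^l)\vc(h^l)^\T\preceq I\quad\Longrightarrow\quad\Phi(M)\succeq\sum_lX(h^l)^\T MX(h^l).
\end{equation}

\subsection{Existence and elementary bounds}

For $1\le q\le T$, let $\gm_q(M)$ be the geometric mean of the $q$ smallest eigenvalues of $M$. Let $\Theta_q:=\lambda_{\max}(\Gamma_{\lfloor T/q\rfloor}^{-1}\Gamma_T)$.

\begin{lemma}\label{lem:det}
For $M\succ0$, we have $\Phi(M)\succeq T\gm_q(M)\,\Gamma_T/(2\Theta_q)$.
\end{lemma}

\begin{proof}
Fix $u\in\R^d$, and split the first $qk$ times into $q$ windows of length $k=\lfloor T/q\rfloor$. The map $h\mapsto X(h)u$ is block lower triangular. Its diagonal blocks all equal one matrix $L_0$, and $\|L_0\|_F^2=k\,u^\T\Gamma_ku$.

Let $s_j$ be the singular values of $L_0$, with left and right singular vectors $p_j$ and $p_j'$. Let $L_j\in\R^{T\times q}$ collect the responses to the $q$ noise sequences that equal $p_j'$ on one window and vanish elsewhere. Projecting each window of $L_j$ onto $p_j$ gives a triangular $q\times q$ matrix with diagonal entries $s_j$. Hence $\det(L_j^\T L_j)\ge s_j^{2q}$. By AM--GM and eigenvalue interlacing,
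\[
\tr(L_j^\T ML_j)\ge q\det(L_j^\T ML_j)^{1/q}\ge q\gm_q(M)s_j^2 .
\]
All these noise sequences are orthonormal. Sum over $j$, and use \eqref{eq:bessel} and $qk\ge T/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The map $F(R):=\big(m\Phi((I+\Psi(R))^{-1})\big)^{-1}$ preserves order, so the iterates $R_0=0$, $R_{j+1}=F(R_j)$ increase. Let $K_j:=(I+\Psi(R_j))^{-1}$ and $\kappa_j:=\|K_j^{-1}\|$. Then
\[
\tr(I-K_j)=\tr(K_j\Psi(R_j))=\tr(R_jR_{j+1}^{-1})/m\le d/m,
\]
with equality at a fixed point. For $x\in[1/\kappa_j,1]$ we have $-\log x\le(1-x)\log(e\kappa_j)$. Thus $\gm_q(K_j)^q\ge\det K_j\ge(e\kappa_j)^{-d/m}$, and Lemma~\ref{lem:det} gives
\[
R_j\preceq R_{j+1}\preceq2\Theta_q(e\kappa_j)^{d/(mq)}(n\Gamma_T)^{-1}.
\]
Since $\kappa_j-1\le\tr\Psi(R_j)=T\tr(R_j\Gamma_T)$, each $\kappa_j$ satisfies
\begin{equation}\label{eq:kappa}
\kappa\le1+(2d/m)\,\Theta_q\,(e\kappa)^{d/(mq)} .
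\end{equation}
For $q=T$ the exponent is $d/n<1$. So $\kappa_j$ and $R_j$ are bounded, and $R_j$ converges to a solution, which also satisfies \eqref{eq:kappa}.

For uniqueness, note that $F(sR)\prec sF(R)$ when $s>1$. Let $R,R'$ be solutions, and let $s$ be minimal with $R'\preceq sR$. If $s>1$, then $R'=F(R')\preceq F(sR)\prec sR$, a contradiction. So $R'\preceq R$, and $R'=R$ by symmetry.

Finally, \eqref{eq:TR} follows from $K\Psi(R)K=K-K^2$ and $K^2\succeq K/\kappa$.
\end{proof}

\begin{lemma}\label{lem:elem}
The following hold for every instance.
\begin{enumerate}[label=(\alph*),leftmargin=28pt]
\item $\chi\le\kappa$ and $n\Gamma_T/\kappa\preceq R^{-1}\preceq n\Gamma_T$.
\item $BR^{-1}B^\T\preceq(\kappa-1)d\,\Sigma$ and $\omega\le2+2v^2\kappa d$.
\item $\gm_T(C_U)\ge\tr\Sigma$, and $\gm_q(C_U)\ge\tr(\Sigma)\exp(-1-\kappa^2d/(mq))$ for all $q$.
\item $V\succeq\gm_q(C_U)R/(2\kappa^2\Theta_q)$ for all $q$.
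\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:TR} and $I/\kappa\preceq K\preceq I$.

For (b), since $\E W^\T X=0$, Cauchy--Schwarz gives
\[
(a^\T BR^{-1}u)^2=\big(m\E[(Wa)^\T(I-K)Xu]\big)^2\le m\tr\big((I-K)^2K^{-1}\big)\,a^\T\Sigma a\cdot u^\T R^{-1}u .
\]
Also $m\tr((I-K)^2K^{-1})\le(\kappa-1)d$. The bound on $\omega$ follows from the triangle inequality applied to $U=W-XB^\T$.

For (c), $C_U$ is the Gram matrix of the random vectors $w_t-Bx_t$. The vector $w_t$ is orthogonal in $L^2$ to $Bx_t$ and to all earlier ones, so $\det C_U\ge(\tr\Sigma)^T$. By (a) and (b),
\[
\tr C_U=T\tr\Sigma+T\tr(B\Gamma_TB^\T)\le(T+\kappa^2d/m)\tr\Sigma .
\]
So the eigenvalues $\mu_i$ of $C_U/\tr\Sigma$ satisfy $\sum_i(\mu_i-1-\log\mu_i)\le\kappa^2d/m$. Each summand is nonnegative. Hence the sum of $-\log\mu_i$ over any $q$ indices is at most $q+\kappa^2d/m$.

For (d), keep the first term of the series for $V$. Then apply Lemma~\ref{lem:det}, the bound $\gm_q(KC_UK)\ge\kappa^{-2}\gm_q(C_U)$, and (a).
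\end{proof}

\subsection{Proof of Proposition~\ref{prop:v}}

The bound on $\log\kappa$ follows from \eqref{eq:kappa} with $q=T$. For the bound on $v$, note that
\[
v^2=\max_{\|h\|_F=1}\|K^{1/2}X(h)R^{1/2}\|_F^2 .
\]
Fix such an $h$, and let $\hat h(z):=\sum_th_tz^t$.

\emph{Step 1: reduction to a scalar filter.} By the Fej\'er--Riesz theorem, there is a real polynomial $\phi$ without zeros in the closed unit disc such that $|\phi|^2=1+\|\hat h\|^2$ on the unit circle. Its Hardy space norm is $\sqrt2$. Put $h':=\phi(S)^{-1}h$.

The map $(c_l)\mapsto\sum_lc_lS^lh'$ is multiplication by $\hat h/\phi$ followed by truncation, so it is a contraction. Thus \eqref{eq:bessel} applies to the family $(S^lh')_l$, and gives
\[
R^{-1}\succeq m\,X(h')^\T\bar KX(h'),\qquad\bar K:=\sum_{l=0}^{T-1}(S^l)^\T KS^l .
\]
Equivalently, $\|\bar K^{1/2}X(h')R^{1/2}\|^2\le1/m$. Since $X(h)=\phi(S)X(h')$,
\begin{equation}\label{eq:f}
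\|K^{1/2}X(h)R^{1/2}\|_F^2\le f(\phi)/m,\qquad f(\phi):=\|K^{1/2}\phi(S)\bar K^{-1/2}\|_F^2 .
\end{equation}

\emph{Step 2: reduction to reproducing kernels.} We have $\bar K-S^\T\bar KS=K$. So $\tilde S:=\bar K^{1/2}S\bar K^{-1/2}$ is a nilpotent contraction. Let $D_0:=(I-\tilde S^\T\tilde S)^{1/2}$ and $D_1:=(I-\tilde S\tilde S^\T)^{1/2}$. For any $\phi$ analytic near the closed disc,
\[
f(\phi)=\|D_0\phi(\tilde S)\|_F^2=\|\phi(\tilde S)\|_F^2-\|\tilde S\phi(\tilde S)\|_F^2=\|\phi(\tilde S)D_1\|_F^2=\sum_{l\ge0}\|D_0\tilde S^l\phi(\tilde S)D_1\|_F^2 .
\]
The right side is $\|\mathcal H\phi\|^2$, where $\mathcal H$ is the Hankel operator with entries $D_0\tilde S^{l+j}D_1$, regarded as vectors under the Frobenius norm. By Fact~\ref{fact:rkt}, the polynomial of Step 1 satisfies $f(\phi)\le8e\sup_{|\zeta|<1}f(k_\zeta)$.

\emph{Step 3: the kernels.} Let $b(z):=(z-\zeta)/(1-\bar\zeta z)$. Every contraction $N$ satisfies
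\[
I-b(N)^*b(N)=k_\zeta(N)^*(I-N^*N)k_\zeta(N),\qquad I-b(N)b(N)^*=k_\zeta(N)(I-NN^*)k_\zeta(N)^* .
\]
Put $M:=b(S)$. The first identity with $N=\tilde S$ gives $f(k_\zeta)=T-\tr(\bar K^{-1}M^*\bar KM)$. The second with $N=S$ shows that $I-MM^*$ is positive semidefinite of rank one.

Let $\mu_1\ge\dots\ge\mu_T$ be the eigenvalues of $\bar K$. The matrix $M^*\bar KM$ has the same eigenvalues as $\bar K^{1/2}MM^*\bar K^{1/2}$. By interlacing, its $i$th largest eigenvalue is at least $\mu_{i+1}$. Von Neumann's trace inequality now gives
\[
f(k_\zeta)\le1+\sum_{i<T}\Big(1-\frac{\mu_{i+1}}{\mu_i}\Big)\le1+\sum_{i<T}\min\Big\{1,\log\frac{\mu_i}{\mu_{i+1}}\Big\}.
\]
Since $K\preceq\bar K\preceq TI$, the sum is at most $\log(T\kappa)$. Since $\tr(I-K)=d/m$, at most $2d/m$ of the $\mu_i$ lie below $1/2$, so the sum is also at most $\log(2T)+2d/m$. Insert these bounds into \eqref{eq:f}. \qed

\section{Supporting Proofs for the Error Analysis}\label{app:main}

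Let $\mathsf H:=(\ip{H_i}{H_j})_{ij}$ and $\mathsf Y:=(\ip{Y_i}{Y_j})_{ij}$ be the Gram matrices of the coefficients. From \eqref{eq:params} and the independence of the trajectories,
\begin{equation}\label{eq:gram}
\cS(I)=\diag(I-\bK,I)\preceq I,\quad\tr\mathsf H=2d,\quad\|\mathsf H\|\le2v^2,\quad\sum_iY_iY_i^\T\preceq I,\quad\|\mathsf Y\|\le\frac1r .
\end{equation}
In particular, for unit vectors $u\in\R^{n+d}$ and $a\in\R^d$, and any matrix $M$,
\[
\sum_i\|H_iu\|^2\le1,\qquad\sum_i\ip{H_i}M^2\le2v^2\|M\|_F^2,\qquad\sum_iY_iaa^\T Y_i^\T\preceq I/r .
\]
The $nd$ entries of $Z$ have total variance $d$, so $v^2\ge1/n$. For small $c_0$, it follows that $n$ is large, $\chi\le n^{1/10}$, and $\chi^5v$ is small.

The map $\cS$ exchanges the two diagonal blocks, and $\cS^2$ acts on the lower block by $Q\mapsto R^{-1/2}\cT(R^{1/2}QR^{1/2})R^{-1/2}$. Let $\Omega:=\sum_{j\ge0}\cS^j(I)$. Its lower block is at most $2\chi I$. Its upper block is at most $(1+2\chi)I$, because $\Omega=I+\cS(\Omega)$. Since $\cS$ preserves order,
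\begin{equation}\label{eq:stab}
I\preceq\Omega\preceq3\chi I,\qquad\|M\|\le3\chi\,\|M-s\cS(M)\|\quad\text{for symmetric $M$ and $s\in[0,1]$.}
\end{equation}

We also need a variant of the crossing estimate in \cite[Section 4.2]{BBvH}. For any matrix $M$ and vectors $p_j$,
\begin{equation}\label{eq:cross}
\sum_i\Big\|\sum_jH_jMH_ip_j\Big\|^2\le2v^2\|M\|^2\sum_{j,l}\mathsf H_{jl}\ip{p_j}{p_l}.
\end{equation}
Indeed, the $k$th coordinate of the inner sum is $\ip{H_i}{M^\T\sum_jH_je_kp_j^\T}$. The sum of its squares over $i$ is at most $2v^2\|M\|^2\|\sum_jH_je_kp_j^\T\|_F^2$. Now sum over $k$.

\subsection{Proof of Lemma~\ref{lem:gap}}

We use a Fock space factorization in the spirit of \cite{Leh}. Let $\ell_i$ be the creation operators of Fact~\ref{fact:free}, and put $M:=\sqrt s\sum_iJH_i\otimes\ell_i$. We identify a matrix $Q$ with $Q\otimes1$. For block diagonal $Q$ we have $M^*QM=s\cS(Q)$. Also $JM=-MJ$. The free model of $H(s)$ is therefore
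\[
H_{\mathrm{free}}=(1+M)^*J(1+M)=(1+M^*)(1-M)J .
\]

We have $\|M\|\le1$ and $M^*\Omega M\preceq\Omega-1$. So $M$ has spectral radius less than one, and $N_\pm:=(1\pm M)^{-1}$ exist. If $y=(1\pm M)x$, then
\[
\ip x{\Omega x}-\|x\|^2\ge\ip{y-x}{\Omega(y-x)}\ge\ip x{\Omega x}-6\chi\|x\|\|y\| .
\]
Hence $\|N_\pm\|\le6\chi$. Direct multiplication gives
\[
N_\pm(1-MM^*)N_\pm^*=N_\pm+N_\pm^*-1,\qquad2N_-N_+^*=N_-+N_+^*-1+N_-(1-MM^*)N_+^* .
\]
The first identity shows that $\|N_\pm(1-MM^*)^{1/2}\|^2\le12\chi$. The second then gives $\|H_{\mathrm{free}}^{-1}\|=\|N_-N_+^*\|\le13\chi$.

Apply Fact~\ref{fact:free} with $t=c'/(\chi v)$. For small $c'$ and $c_0$, the spectrum of $H(s)$ lies within $1/(26\chi)$ of that of $H_{\mathrm{free}}$ with the stated probability. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

Put $\gamma:=\|G\|$. Each $JH_i$ is antisymmetric, so $x^\T J(H+\lambda J)x\ge\lambda\|x\|^2$. Thus $G$ always exists, and $\gamma\le n^2$. On $\cE$ we have $\gamma\le52\chi$, and $\PP(\cE^c)\le n^{-100}$. Hence
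\begin{equation}\label{eq:gamma}
\|\gamma\|_{L^{40}}\lesssim\chi .
\end{equation}
Since $\partial_iG=-GH_iG$, inequality \eqref{eq:cross} with $M=G$ and $p_j=GH_ju$ gives
\begin{equation}\label{eq:grad}
\sum_i\|\partial_i\cS(D)u\|^2\le4v^4\gamma^4 .
\end{equation}
Write $\bar D:=\E D$. By Fact~\ref{fact:gauss}(a), $\|\cS(D-\bar D)u\|_{L^4}\lesssim\chi^2v^2$.

Integrating by parts in $I=\E(H+\lambda J)G$ and using \eqref{eq:ident}, we get $I=(1+\lambda)J\E G-\E[\cS(D)G]$. Therefore
\[
\|J\bar D-\cS(\bar D)(J+\bar D)\|\lesssim\chi^3v^2+\lambda\chi\lesssim\chi^3v^2 .
\]
The substitution $g\mapsto-g$ maps $G$ to $JGJ$. So $\bar D$ and $\cS(\bar D)$ are block diagonal and commute with $J$. By \eqref{eq:stab},
\[
\|\bar D\|\le3\chi\big(\|\bar D\|^2+C\chi^3v^2\big).
\]
As $\chi^5v^2$ is small, either $\|\bar D\|\le6C\chi^4v^2$ or $\|\bar D\|\ge1/(6\chi)$, and these ranges are disjoint. The same argument applies to every $H(s)$, with $s\cS$ in place of $\cS$. The corresponding $\bar D$ is continuous in $s$, and has norm at most $\lambda$ at $s=0$. Hence $\|\bar D\|\lesssim\chi^4v^2$, which proves the first claim.

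For the second claim, write
\begin{equation}\label{eq:D}
D=-G\tilde HJ,\qquad\tilde H:=\lambda J+\cS(J)+\sum_ig_iH_i .
\end{equation}
We have $\|\tilde H\|_F\lesssim\sqrt d+\|Z\|_F$, and the nuclear norm of $\tilde H$ is $O(d+\sqrt d\|Z\|_F)$. Each fixed $L^p$ norm of $\|Z\|_F$ is $O(\sqrt d)$. So $\bar D$ has nuclear norm $O(\chi d)$, and $\|\bar D\|_F^2\lesssim\chi d\cdot\chi^4v^2$. \qed

\subsection{Proof of Lemma~\ref{lem:rem}}

With $q:=G\cS(D)u$, we have
\[
\cR^\T u=\sum_iY_i^\T DH_iu-Y^\T q
=\underbrace{\sum_iY_i^\T DH_iu}_{\mathrm{(I)}}-\underbrace{\partial^*\big((Y_i^\T q)_i\big)}_{\mathrm{(II)}}-\underbrace{\sum_iY_i^\T\partial_iq}_{\mathrm{(III)}} .
\]
Below, $a\in\R^d$ is a unit vector. We use \eqref{eq:gamma} and H\"older's inequality to remove powers of $\gamma$.

\emph{Term (I).} Its mean, tested against $a$, is at most
\[
\Big(\sum_i\|\bar DY_ia\|^2\Big)^{1/2}\le\|\bar D\|_F/\sqrt r\lesssim\e_0 .
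\]
Its $k$th coordinate is $\ip D{F_k}$, where
\begin{equation}\label{eq:F}
F_k:=\sum_iY_ie_k(H_iu)^\T,\qquad\sum_k\|F_k\|_F^2=\sum_{i,j}\mathsf Y_{ij}\ip{H_iu}{H_ju}\le\frac1r .
\end{equation}
By Fact~\ref{fact:gauss}(a), the total variance of (I) is at most a constant times $\sum_k\E\sum_i\ip{H_i}{GF_kG}^2\lesssim\chi^4v^2/r$.

\emph{Term (II).} We have $\partial_jq=-GH_jq+G\,\partial_j\cS(D)u$. By Fact~\ref{fact:gauss}(b), \eqref{eq:gram}, \eqref{eq:grad} and Lemma~\ref{lem:mean},
\[
\E\|\mathrm{(II)}\|^2\le\E\|q\|^2+\E\sum_j\|\partial_jq\|^2\lesssim\E\big[(1+\gamma^2)\|q\|^2+v^4\gamma^6\big]\lesssim\chi^{12}v^4 .
\]

\emph{Term (III).} Put $p_j:=GY_ja$. By \eqref{eq:ident}, $\sum_jH_jp_j=\sum_jH_jDY_ja$. Therefore
\[
-a^\T\mathrm{(III)}=\sum_j\ip{DY_ja}{H_jq}+\sum_i\Big\langle\sum_jH_jGH_ip_j,\ GH_iu\Big\rangle .
\]
The first sum is at most $\|D\|_F\|q\|/\sqrt r$ in absolute value. The Gram matrix of the $p_j$ has norm at most $\gamma^2/r$, and $\tr\mathsf H=2d$. So by \eqref{eq:cross}, the second sum is at most $2\gamma^3v\sqrt{d/r}$ in absolute value. Both bounds hold pointwise and uniformly in $a$. With \eqref{eq:D}, they give
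\[
\|\mathrm{(III)}\|_{L^2}\lesssim(\chi^6v^2+\chi^3v)\sqrt{d/r}.
\]

Since $\chi^3v\le1$, all three terms are $O(\e_0)$ in $L^2$. Taking expectations in \eqref{eq:basic} gives the bound on $\E\Xi$. \qed

\subsection{Proof of Lemma~\ref{lem:div}}

We have $\partial_j\eta_i=-H_iG\eta_j$. Fact~\ref{fact:gauss}(b) gives
\begin{equation}\label{eq:iso}
\E\|(\partial^*\eta)^\T u\|^2=\E\sum_i\|\eta_i^\T u\|^2+\E\sum_k\tr\big[(G(F_k-F_k'))^2\big],
\end{equation}
where $F_k$ is as in \eqref{eq:F} and $F_k':=\sum_jH_j\Xi e_k(H_ju)^\T$. The first term equals
\[
u^\T\big(\E YY^\T+\cS(P)\big)u-2\sum_i\ip{Y_i^\T u}{(\E\Xi)^\T H_iu},
\]
and the last sum is at most $\|\E\Xi\|\lesssim\e_0$ in absolute value. It remains to bound the second term of \eqref{eq:iso}.

\emph{Step 1: removing $F_k'$.} We have $\sum_k\|F_k'\|_F^2=\tr(\Xi^\T Q\,\Xi)$, where $Q:=\sum_{j,l}\ip{H_ju}{H_lu}H_jH_l$ is deterministic and positive semidefinite, with $\tr Q\le2v^2$. On $\cE$, use $\gamma\le52\chi$. On $\cE^c$, use $\gamma\le n^2$, $\|\Xi\|_F\le n^2\|Y\|_F$ and $\E\|Y\|_F^4\lesssim n^2$. This gives
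\[
\E\Big[\gamma^2\sum_k\|F_k'\|_F^2\Big]\lesssim\chi^2v^2\varrho .
\]
By \eqref{eq:F} and Cauchy--Schwarz, dropping $F_k'$ changes \eqref{eq:iso} by $O(\chi^2v\sqrt\varrho+\chi^2v^2\varrho)$. It now suffices to prove that
\begin{equation}\label{eq:twist}
\Big|\E\sum_k\tr[(GF_k)^2]\Big|\lesssim\chi^2v\sqrt d/r\le\e_0 .
\end{equation}
If $v^2d\ge1/2$, this follows from \eqref{eq:F}. So assume $v^2d<1/2$. Then $\|I-K\|=\|\E ZZ^\T\|\le v^2d$, and $\kappa\le2$.

\emph{Step 2: removing $G$.} The last $d$ rows of $F_k$ vanish. Hence $JF_k=F_k$, $DF_k=-G\tilde HF_k$, and
\[
\E\sum_k\|\tilde HF_k\|_F^2\lesssim(\lambda^2+\|I-K\|)/r\lesssim v^2d/r .
\]
So replacing $G$ by $J$ in \eqref{eq:twist} costs $O(\chi^2v\sqrt d/r)$. What remains is $\sum_k\tr F_k^2$, which involves only the upper left block of $F_k$. With $u_2$ denoting the last $d$ coordinates of $u$, this block is
\[
\tau^{-1/2}\,\E\big[\bK^{1/2}\bU e_k(Zu_2)^\T\big].
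\]

\emph{Step 3: causality.} Replace $\bK^{1/2}\bU$ by $\bK^{-1/2}\bW$ in this block. The result is similar to $\tau^{-1/2}\E[\bW e_k(\bX R^{1/2}u_2)^\T]$. That matrix is strictly upper triangular, because $w_t$ is independent of $x_1,\dots,x_t$. So its square has trace zero.

The difference is
\[
\bK^{1/2}\bU-\bK^{-1/2}\bW=-\bK^{-1/2}(I-\bK)\bW-ZR^{-1/2}B^\T .
\]
By Lemma~\ref{lem:elem}(b), its covariance has norm $O(v^2d\|\Sigma\|)$. As in \eqref{eq:F}, the replacement changes the blocks by a total squared Frobenius norm of $O(v^2d/r)$. Hence $|\sum_k\tr F_k^2|\lesssim v\sqrt d/r$, which proves \eqref{eq:twist}. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:op}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The substitution $g\mapsto-g$ maps $\Xi$ to $-J\Xi$, so $JPJ=P$. By \eqref{eq:basic} and Lemmas~\ref{lem:rem} and~\ref{lem:div},
\[
\|P-\E YY^\T-\cS(P)\|\lesssim\e_0\sqrt\varrho+\chi^2v^2\varrho .
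\]
Let $P_*:=\sum_j\cS^j(\E YY^\T)$. By \eqref{eq:stab}, $\|P_*\|\le3\chi$ and $\|P-P_*\|\lesssim\chi\e_0\sqrt\varrho+\chi^3v^2\varrho$. Since $\chi\e_0$ and $\chi^3v^2$ are small, we get $\varrho\lesssim\chi$. Therefore
\[
\|P-P_*\|\lesssim\chi^{3/2}\e_0+\chi^4v^2\lesssim\e .
\]
The upper block of $\E YY^\T$ is $\tau^{-1}I_m\otimes K^{1/2}C_UK^{1/2}$, and its other blocks vanish. So by \eqref{eq:BV}, the lower block of $P_*$ is $\tau^{-1}R^{-1/2}VR^{-1/2}$.

It remains to remove $\lambda$. On $\cE$ we have $\|H^{-1}Y-\Xi\|_F\lesssim\lambda\chi^2\|Y\|_F$, and on $\cE^c$ we have $\|\Xi\|_F\le n^2\|Y\|_F$. Hence
\[
\big(\E\|\mathbf 1_\cE H^{-1}Y-\Xi\|_F^2\big)^{1/2}\lesssim1/n\le v^2 .
\]
Now \eqref{eq:normal} turns the bounds on $\E\Xi$ and $P-P_*$ into \eqref{eq:bias} and \eqref{eq:var}. For \eqref{eq:risk}, expand $\|Bu+(\hD-B)u\|^2$, apply AM--GM to the cross term, and use $\PP(\cE^c)\le\e$.
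\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
Let $Y_{\mathrm{top}}$ be the first $n$ rows of $Y$. We have $H^{-1}Y-Y=-H^{-1}(H-J)Y$, and the last $d$ rows of $Y$ vanish. So by \eqref{eq:normal}, on $\cE$,
\[
\|(\hD-B)R^{-1/2}\|\le26\chi\sqrt\tau\,\big(\|(I-\bK)Y_{\mathrm{top}}\|+\|Z^\T Y_{\mathrm{top}}\|\big).
\]
By Fact~\ref{fact:gauss}(c), $\E\|(I-\bK)Y_{\mathrm{top}}\|^2\lesssim d/r$. The matrix $Z^\T Y_{\mathrm{top}}$ is centered. With $Y'_{\mathrm{top}}$ an independent copy, parts (a) and (c) of Fact~\ref{fact:gauss} give
\[
\E\|Z^\T Y_{\mathrm{top}}\|^2\lesssim\E\|Z^\T Y_{\mathrm{top}}'\|^2\lesssim\E(\|Z\|_F^2+d\|Z\|^2)/r .
\]
The free model of $\sum_ig_iH_i$ has norm at most $2$, so Fact~\ref{fact:free} gives $\E\|Z\|^2\lesssim1$. Finally, $\tau d/r=\omega d\|\Sigma\|$.
\end{proof}

\section{Supporting Proofs for Specific Dynamics}\label{app:regimes}

In the proof of Theorem~\ref{thm:regimes}, constants may depend on $\theta,\beta,p$. In each case we bound $\chi,v,\omega$, and we bound $V$ below by a multiple of $\tr(\Sigma)R$. These estimates show that $\e\log^{3/2}n\lesssim\delta$, and that the right side of \eqref{eq:risk} is $O(\delta)\,u^\T(B^\T B+V)u$. We then remove the event $\cE$.

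\subsection{Cases (i) and (ii)}

In case (i), $\|I-K\|\le d/m$, so $\chi\le\kappa\lesssim1$. Proposition~\ref{prop:v} and Lemma~\ref{lem:elem} with $q=1$ give
\[
v^2\lesssim\log(n)/m,\qquad\omega\lesssim\log n,\qquad V\gtrsim\tr(\Sigma)R .
\]

In case (ii), $\Theta_q\le\beta(2q)^p$. Inequality \eqref{eq:kappa} with $q=\lceil2d/m\rceil\le T$ gives $\chi\le\kappa\lesssim(d/m)^{2p+2}$. Proposition~\ref{prop:v} and Lemma~\ref{lem:elem} with $q=\min\{T,\lceil\kappa^2d/m\rceil\}$ give
\[
v^2\lesssim\log(n)/m,\qquad\omega\lesssim\kappa(d/m)\log n,\qquad V\gtrsim\kappa^{-2}(\kappa^2d/m)^{-p}\tr(\Sigma)R .
\]
So we may take $C_p=(p+1)(4p+17)$.

\subsection{Case (iii)}

We work in the given basis, except that $C_U$ and the scalar $\tr\Sigma$ keep their values from the original basis. With $C_U$ fixed, $V$ and $R$ transform in the same way under a change of basis. The indices $1$ and $0$ denote the unit root block and the stable block.

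\emph{Step 1: the fixed point.} Let $\Lambda:=(\min\{s,t\})_{s,t\le T}$. Then $\det\Lambda=1$ and $\Lambda\succeq I/4$. The eigenvalues and orthonormal eigenvectors of $\Lambda^{-1}$ are
\begin{equation}\label{eq:eig}
\mu_j=4\sin^2\frac{\vartheta_j}2\asymp\frac{j^2}{T^2},\qquad\Big(\frac{2\sin(t\vartheta_j)}{\sqrt{2T+1}}\Big)_{t\le T},\qquad\vartheta_j:=\frac{(2j-1)\pi}{2T+1}.
\end{equation}
The matrices $I-S\otimes A_0$ and $\Sigma$, and their inverses, have bounded norms. So the covariance of $X=(X_1,X_0)$ is comparable to that of $d_1$ random walks and $d-d_1$ white noises, all independent. For $M\succeq0$, it follows that
\begin{equation}\label{eq:compare}
\Phi(M)\asymp\diag\big(\tr(M\Lambda)I,\ \tr(M)I\big),\qquad\Psi(R)\asymp\alpha\Lambda+\alpha_0I,
\end{equation}
where $\alpha:=\tr R_{11}$ and $\alpha_0:=\tr R_{00}$.

Since $\tr(I-K)\le T/(1+\theta)$, we have $\lambda_{\min}(\Psi(R))\le1/\theta$, and so $\alpha+\alpha_0\lesssim1$. Therefore $K\asymp(I+\alpha\Lambda)^{-1}\gtrsim\Lambda^{-1}$, and $\gm_T(K)\gtrsim1$. Put $h:=T/(1+T\sqrt\alpha)$, so that $1\lesssim h\le T$. By \eqref{eq:eig},
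\[
\tr K\asymp T,\qquad\tr(K\Lambda)\asymp Th,\qquad\|K^{1/2}\Lambda K^{1/2}\|\lesssim h^2,\qquad R\asymp\diag\big(I/(nh),\ I/n\big).
\]
If $d_1=0$, then $v^2\lesssim1/n$ and $\kappa\lesssim1$. Lemma~\ref{lem:elem} with $q=T$ gives $\chi,\omega\lesssim1$ and $V\gtrsim\tr(\Sigma)R$, as required.

From now on $d_1\ge1$. We have $v^2\lesssim h/n$. Also $\alpha\asymp d_1/(nh)$ and $\alpha h^2\le1$, so $h\lesssim\min\{T,n/d_1\}$. Thus $v^2\lesssim1/\max\{m,d_1\}$.

\emph{Step 2: the bias.} Let $\mathbf 1$ be the all-ones vector. Then $|\sum_{s<t}K_{st}|=|\mathbf 1^\T K\mathbf 1-\tr K|/2\le T$. This and Cauchy--Schwarz give
\[
\|m\E W^\T KX_1\|\lesssim n,\qquad\|m\E W^\T KX_0\|=\|m\E W^\T(I-K)X_0\|\lesssim d .
\]
Next, $\E x_{0,s}x_{1,t}^\T=(I-A_0)^{-1}(A_0^{(s-t)_+}-A_0^s)\Sigma_{01}$. Multiply by $K_{st}$ and sum over $s,t$. Using $|\sum_{s\le t}K_{st}|\le2T$, $|K_{st}|\le1$ and $\sum_k\|A_0^k\|\le\beta$, we get $\|(R^{-1})_{01}\|\lesssim n$. So
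\[
\|R_{01}\|=\big\|((R^{-1})_{00})^{-1}(R^{-1})_{01}R_{11}\big\|\lesssim1/(nh).
\]
The column blocks of $B=(B_1,B_0)$ therefore satisfy
\[
\|B_1\|\lesssim1/h,\qquad\|B_0\|\lesssim1/h+d/n .
\]
Since $U=W-X_1B_1^\T-X_0B_0^\T$, Step 1 gives $\omega\lesssim1$.

Let $\psi\perp\mathbf 1$ be a unit vector, so that $\sum_{s<t}\psi_s\psi_t=-1/2$. For any $a\in\R^d$,
\[
\Var(\psi^\T Ua)\ge a^\T\Sigma a-2\Cov(\psi^\T Wa,\psi^\T XB^\T a)\ge\big(1-O(1/h+d/n)\big)a^\T\Sigma a .
\]
Sum this over the vectors $a$ that represent the original coordinates. If $C_0$ and a constant $h_0\ge4$ are large enough, we obtain
\begin{equation}\label{eq:hyper}
\psi^\T C_U\psi\ge\tfrac12\tr\Sigma\qquad\text{whenever }h\ge h_0 .
\end{equation}

\emph{Step 3: bounds on $\chi$ and $V$.} We claim that $\Phi(KMK)\gtrsim\Phi(K)$ for $M=I$ and for $M=C_U/\tr\Sigma$. The first case gives $\chi\lesssim1$ by \eqref{eq:TR}. The second gives $V\gtrsim\tr(\Sigma)R$.

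By \eqref{eq:compare}, we must show that $\tr(KMK)\gtrsim T$ and $\tr(KMK\Lambda)\gtrsim Th$. The first bound follows from AM--GM, since $\gm_T(M)\ge1$ and $\gm_T(K)\gtrsim1$. It implies the second when $h<h_0$.

Suppose $h\ge h_0$, and let $j_0:=\lceil T/h\rceil\le T/2$. On the span of the eigenvectors $j_0,\dots,2j_0$ in \eqref{eq:eig}, we have $\Lambda\asymp h^2I$ and $\psi^\T K\psi\gtrsim\|\psi\|^2$. So $K\Lambda^{1/2}$ has $j_0+1$ singular values of order at least $h$. By \eqref{eq:hyper}, all but at most one eigenvalue of $M$ is at least $1/2$. Von Neumann's trace inequality gives $\tr(MK\Lambda K)\gtrsim j_0h^2\ge Th$.

\subsection{Removing the event}

We first show that in all three cases
\begin{equation}\label{eq:tail}
\E\big\|\Gamma_T^{1/2}(\bX^\T\bX)^{-1}\Gamma_T^{1/2}\big\|^4\le n^{O(1)} .
\end{equation}
In case (i), $\delta\le c_1$ forces $m-d\ge8$. The final states alone show that $\bX^\T\bX$ dominates a Wishart matrix with $m$ degrees of freedom and covariance $\Sigma_T\succeq\Gamma_T$. After whitening, the diagonal entries of its inverse are reciprocals of chi-square variables with $m-d+1$ degrees of freedom. This proves \eqref{eq:tail}.

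In cases (ii) and (iii) we use a small-ball argument, as in \cite{SMTJR,TFS}. Choose a basis with $\Sigma=I$. Then $\|\Gamma_T\|\le n^{O(1)}$, $n\ge(1+\theta)d$, and $n$ is large. For a unit vector $u$, conditioning on successive times shows that $\bX u$ has density at most $(2\pi)^{-n/2}$. Hence $\PP(\|\bX u\|\le2s)\le6s^n$. For $s\le1/3$, put $L:=s^{-\theta/2}/3$. An $(s/L)$-net of the sphere gives
\[
\PP(\sigma_{\min}(\bX)\le s)\le\PP(\|\bX\|>L)+6(3L/s)^ds^n\le n^{O(1)}s^9+6s^{\theta n/4}.
\]
Here the first term is bounded by Markov's inequality with exponent $18/\theta$. Integrating in $s$ proves \eqref{eq:tail}.

Now $\|\hD R^{-1/2}\|^2\le n\|\bW\|_F^2\|\Gamma_T^{1/2}(\bX^\T\bX)^{-1}\Gamma_T^{1/2}\|$ and $\PP(\cE^c)\le\exp(-c\log^3n)$. By H\"older's inequality,
\[
\E[\|\hD R^{-1/2}\|^2;\cE^c]\lesssim\tr(\Sigma)/n\le\e\tr\Sigma .
\]
This is absorbed by the right side of \eqref{eq:risk}, which proves the Loewner bounds of Theorem~\ref{thm:regimes}. In case (iii), the lower bound for the operator norm follows from $\E\|\hD\|^2\ge\|\E\hD^\T\hD\|$. The upper bound follows from Theorem~\ref{thm:op} and $d\|\Sigma\|\|R\|\lesssim(d/r)\|V\|$. \qed

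\subsection{Proof of Corollary~\ref{cor:examples}}

Put $k:=d/m$, and first let $A=aI$. The columns $(x,w)$ of $(X,W)$ are i.i.d. Write $\Lambda_a:=\E xx^\T$. Then
\[
\Lambda_a^{-1}=(I-aS)^\T(I-aS),\qquad\E wx^\T=Q\Lambda_a,\qquad Q:=S^\T-aI+ae_Te_T^\T .
\]
The solution of \eqref{eq:dyson} is $R=(\alpha/d)I$ and $K=I-L$, where $L:=\alpha(\Lambda_a^{-1}+\alpha)^{-1}$ and $\alpha$ is fixed by $\tr L=k$. Substituting into \eqref{eq:BV} and \eqref{eq:params} gives $B=bI$ and $V=\nu I$, with
\begin{equation}\label{eq:scalar}
b=\frac{\tr(QL)}k,\qquad\frac1\chi=1-\frac{\tr L^2}k,\qquad\nu=\frac\chi k\tr\big[\alpha(L-L^2)-2bQL^2+b^2L^2\big].
\end{equation}
Moreover $v^2\le1/d$ and $\sqrt\omega\le1+|b|/\sqrt\alpha$.

\emph{(a)} The matrices $Q$ and $L$ are bounded, and differ from circulant matrices by bounded rank. So normalized traces converge to averages of their symbols over $|z|=1$. The symbol of $L$ is $\ell(z)=\alpha/(\alpha+|z-a|^2)$. Its average increases continuously from $0$ to $1$ with $\alpha$, so $\alpha$ converges to the value at which the average is $y$.

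For that value, factor $\alpha+|z-a|^2=s|z-\bar a|^2$ with $|\bar a|<1$. Then
\[
s\bar a=a,\qquad s(1+\bar a^2)=1+a^2+\alpha,\qquad\alpha=sy(1-\bar a^2).
\]
These relations give the stated quadratic, and $\ell(z)=y(1-\bar a^2)/|z-\bar a|^2$. Hence $b\to\bar a-a$ and $1/\chi\to1-y(1+\bar a^2)/(1-\bar a^2)>0$.

Since $\alpha(1-\ell)=\ell|z-a|^2$, the real part of the symbol of the bracket in \eqref{eq:scalar} tends to $\ell^2|z-\bar a|^2=y(1-\bar a^2)\ell$. So $\nu/\chi\to y(1-\bar a^2)$. Finally, $\chi,\omega,\alpha=O(1)$ and $\e=O(d^{-1/2})$, so Theorem~\ref{thm:main} applies with remainder $o(d)$.

\emph{(b)} Here $a=1$, $k\to\infty$ and $k/T\to0$. By \eqref{eq:eig} and comparison of monotone sums with integrals,
\[
\tr L=T\sqrt{\frac\alpha{\alpha+4}}+O(1),\qquad\tr L^2=T\frac{\sqrt\alpha\,(\alpha+2)}{(\alpha+4)^{3/2}}+O(1).
\]
So $\sqrt\alpha\sim2k/T=2d/n$, $\tr L^2\sim k/2$ and $\chi\to2$.

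We have $Q+Q^\T=e_Te_T^\T-\Lambda^{-1}$ and $\Lambda^{-1}L=\alpha(I-L)$. By \eqref{eq:eig}, $(L^2)_{TT}\le L_{TT}\le2k/T$. Therefore
\[
\tr(QL)=-\alpha(T-k)/2+O(k/T),\qquad\tr(QL^2)=O(\alpha k+k/T).
\]
By \eqref{eq:scalar}, $b\sim-\sqrt\alpha$ and $\nu\sim2\alpha$. Thus $\|B\|_F^2+\tr V\sim3d\alpha\sim12d^3/n^2$. Apply Theorem~\ref{thm:regimes}(iii) with $d_1=r=d$.

\emph{(c)} For $s\le t\le T$ we have $\E x_tx_s^\T=\sigma_sA^{t-s}$. This has trace zero when $s<t$, because $T\le d$. So \eqref{eq:dyson} is solved by $R=(\alpha/d)I$ and $K=\diag((1+\alpha\sigma_t)^{-1})$. It follows that $B=0$, $C_U=dI$ and $\omega=1$. By \eqref{eq:TR}, $V=\alpha I$ and $\chi=k/\tr(K-K^2)$. For $\|h\|_F=1$, row $t$ of $X(h)$ has squared norm at most $\sigma_t$, so $v^2\le k/d=1/m$.

Since $1\le k\le T/2$, we have $\alpha\sigma_1\le1\lesssim\alpha\sigma_T$. As $\sigma_t\asymp a^{2t}$, some $t_0$ satisfies $\alpha\sigma_{t_0}\asymp1$. The equation for $\alpha$ then gives $t_0=T-k+O(1)$. Hence $\alpha\asymp a^{-2(T-k)}$ and $\chi\lesssim k$. Finally, $\e\lesssim k^5/\sqrt m\le\log^{-5}d$ and $n\le d^2$, so Theorem~\ref{thm:main} applies. \qed

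\section{Miscellaneous Technical Facts}\label{app:facts}

\begin{fact}[{\cite[Theorem 2.1]{BBvH}}]\label{fact:free}
Let $H=H_0+\sum_ig_iH_i$, where the $H_i$ are symmetric $N\times N$ matrices, $N\ge2$, and the $g_i$ are independent standard Gaussians. Let $H_{\mathrm{free}}:=H_0\otimes1+\sum_iH_i\otimes(\ell_i+\ell_i^*)$, where the $\ell_i$ are the creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$. Put $\sigma^2:=\|\sum_{i\ge1}H_i^2\|$ and $v_H^2:=\|\Cov\vc H\|$. For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ lies within
\[
C\big(\sqrt{v_H\sigma}\,\log^{3/4}N+v_Ht\big)
\]
of the spectrum of $H_{\mathrm{free}}$, where $C$ is universal.
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{Tre}}]\label{fact:rkt}
Let $\mathcal H$ be a Hankel operator on the scalar Hardy space of the disc, whose entries are vectors in a Hilbert space. Let $k_\zeta(z):=\sqrt{1-|\zeta|^2}/(1-\bar\zeta z)$. Then $\|\mathcal H\|\le2\sqrt e\,\sup_{|\zeta|<1}\|\mathcal Hk_\zeta\|$.
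\end{fact}

\begin{fact}\label{fact:gauss}
Let $g,g'$ be independent standard Gaussian vectors. All functions of $g$ below are smooth, with polynomially bounded derivatives.
\begin{enumerate}[label=(\alph*),leftmargin=28pt]
\item \cite[Theorem 2.2]{Pis} For any norm and $p\ge1$,
\[
\E\|F-\E F\|^p\le(\pi/2)^p\,\E\Big\|\sum_ig_i'\partial_iF(g)\Big\|^p .
\]
For a Euclidean norm and $p\le4$, the right side is at most a constant times $\E(\sum_i\|\partial_iF\|^2)^{p/2}$.
\item \cite[Section 1.3]{Nua} For vector-valued $f_i$, the divergence $\partial^*f:=\sum_i(g_if_i-\partial_if_i)$ has mean zero, and
\[
\E\|\partial^*f\|^2=\E\sum_i\|f_i\|^2+\E\sum_{i,j}\ip{\partial_jf_i}{\partial_if_j}\le\E\sum_i\|f_i\|^2+\E\sum_{i,j}\|\partial_jf_i\|^2 .
\]
\item Let $Y$ be a centered Gaussian matrix with $d$ columns and $\Cov\vc Y\preceq I/r$. For deterministic $M$, we have $\E\|MY\|^2\lesssim(\|M\|_F^2+d\|M\|^2)/r$. For independent entries this is Chevet's inequality \cite{Ver}, in the form of \cite[Proposition 2.1]{ZT}. The general case follows by adding an independent Gaussian matrix and applying Jensen's inequality.
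\end{enumerate}
\end{fact}

\end{document}
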